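# Optimal Play against Fictitious Play with Unknown Parameters in Rational and Generic Nondegenerate Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Mu studied how a human player can identify the initial assessment of a Fictitious Play machine in repeated 2×2 games, and suggested that irrational parameters benefit the machine. We ask whether hidden parameters can reduce the human's long-run utility in $m\times n$ games. The human knows only its own payoffs and the past actions. The machine has a nondegenerate payoff matrix and breaks ties in a fixed order. We construct one strategy whose upper-limit average utility equals the complete-information optimum whenever the machine's payoffs are rational, or its payoffs are generic, or its initial assessment is generic, or one player has two actions. In the same cases, for any $\varepsilon>0$, a human who knows the horizon $T$ can come within $\varepsilon T$ of the best action sequence for all large $T$. Some arithmetic condition is necessary. We give a nondegenerate 3×5 game with one parameter in which a hidden initial assessment forces linear regret exactly when the parameter is irrational. No convergence rate or computational efficiency is claimed.

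**Keywords:** Repeated games · Fictitious Play · Algorithm identification · Opponent exploitation

## 1 Introduction

This paper considers a human player who repeatedly faces a machine running Fictitious Play (FP) and knows neither the machine's payoffs nor its initial assessment. The question is whether this ignorance costs the human anything in the long run.

FP was introduced to compute equilibria [2,3], and an informed opponent can exploit it. Dong and Mu [4] found the optimal strategy against FP in 2×2 games, and [5] shows how an informed player can beat its Nash payoff. For mean-based learners, [6] describes optimal play by a control problem. The optimum can be far above the Stackelberg value, which is the best utility available by committing to one mixed action. In matching pennies, for example, an informed human beats FP in every round. Computing the optimum is hard even when all parameters are known [7–9].

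Less is known when the parameters are hidden. For 2×2 games with known payoffs, Dong and Mu [1] proved that identification of the initial assessment ends in finite time if a certain payoff ratio is rational. From a numerical example they suggested that irrational parameters give the machine an advantage, and they left the general identification problem open.

For unknown payoffs, the guarantees we know of use a weaker benchmark or a restricted setting. The benchmark is the Stackelberg value in [10,11] and a local Stackelberg value in [12]. Blum and Dutz [13] win almost every round against several deterministic opponents, including FP, in a class of symmetric zero-sum games with payoffs in $\{-1,0,1\}$. Ahmadi et al. [8] obtain half of the optimum, up to a regret term, against an unknown member of a finite family of bounded-memory learners.

Two things make the full optimum difficult. First, FP never forgets, so every experiment changes its state permanently. Against general opponents with unbounded memory, sublinear regret is impossible [14]. Second, the optimum is discontinuous in the parameters (Remark 3), so approximating them does not by itself suffice.

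We prove that the full optimum is nevertheless attainable against every *regular* machine. Regularity, defined in Sect. 2, consists of nondegeneracy and an arithmetic condition on ties. It covers all the cases listed in the abstract.

- One strategy attains the complete-information optimum of the upper-limit average utility, the criterion of [1], against all regular machines (Theorem 1).
- With a known horizon $T$, the regret against the best action sequence can be kept below $\varepsilon T$ for all large $T$. It can be made $o(T)$ simultaneously for all nondegenerate rational matrices and almost all real machines (Theorem 2).
- There is a known nondegenerate game with irrational payoffs in which one hidden bit of the initial assessment forces linear regret (Theorem 3).

Thus, measured in long-run utility, the advantage suggested in [1] exists but is exceptional. In nondegenerate games it requires irrational payoffs, at least three actions for each player, and an initial assessment in a null set.

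Several ingredients are borrowed. Trying a countable list of hypotheses goes back to Gold [15]; see [16] for reactive environments. Our continuous-time limit is in the spirit of [6], and Lemma 3 is a version of Blackwell's approachability argument [17]. The main new tool is Lemma 4. It shows that inserting a small fraction of extra actions makes any long action sequence insensitive to a small error in the machine's state, with a tolerance independent of the length.

Sect. 2 formulates the problem. Sect. 3 gives the strategy, proves its optimality, and treats the irrational exception. Sect. 4 concludes.

## 2 Problem Formulation

The machine has actions $[m]=\{1,\dots,m\}$ and the human has actions $[n]$, with $m,n\ge2$. The outcome $(i,j)$ pays $A_{ij}$ to the machine and $B_{ij}$ to the human. We write $A_i$ for row $i$ of $A$, $|\cdot|$ for the $\ell_1$ norm on $\mathbb R^n$, and $\Delta$ for the probability simplex. For $y\in\mathbb R^n_+$, let $BR_A(y)=\arg\max_i(Ay)_i$.

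Let $X_t\in\mathbb N^n$ count the human's actions before time $t=0,1,\dots$. A *machine* is a pair $\theta=(A,\kappa)$, where $\kappa\in\mathbb R^n_+$ is the initial assessment. It plays

$$i_t=\min BR_A(\kappa+X_t).$$

The human knows $m,n,B$, chooses a pure action $j_t$, and then observes $i_t$. Put

$$G_T=\sum_{t<T}B_{i_tj_t},\qquad U_\infty=\limsup_{T\to\infty}\frac{G_T}{T},\qquad OPT_T(\theta)=\max_{j_0,\dots,j_{T-1}}G_T .$$

In the maximum, the machine reacts to the sequence being evaluated. So $OPT_T$ is what a completely informed human can earn. The *regret* is $OPT_T-G_T$.

The matrix $A$ is *nondegenerate* if $|BR_A(y)|\le|\operatorname{supp}y|$ for every nonzero $y\ge0$. This standard condition holds for almost every matrix [18]. A *face* is a set $I=BR_A(y)$ with $y\ge0$, $y\neq0$.

For a face $I$, let $E_I=\mathbb R^I/\mathbb R\mathbf 1$, with norm $\|\sigma\|=\max_i\sigma_i-\min_i\sigma_i$. Let $A_I:\mathbb R^n\to E_I$ be the linear map given by the rows in $I$.

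**Definition 1.** A machine $(A,\kappa)$ is *regular* if $A$ is nondegenerate and each face $I$ satisfies at least one of the following conditions.

- **(R1)** The group $A_I\mathbb Z^n$ is dense in $E_I$.
- **(R2)** Whenever $i,i'\in I$ and $(A_i-A_{i'})\mathbb Z^n$ is dense in $\mathbb R$, we have $(A_i-A_{i'})(\kappa+z)\ne0$ for all $z\in\mathbb Z^n$.

**Proposition 1.** *Let $A$ be nondegenerate. Then $(A,\kappa)$ is regular in each of the following cases:*

1. *$A$ is rational and $\kappa$ is arbitrary;*
2. *$\min(m,n)=2$ and $\kappa$ is arbitrary;*
3. *$\kappa$ lies outside a null set depending on $A$;*
4. *$A$ lies outside a fixed null set and $\kappa$ is arbitrary.*

*Proof.* In case 1, (R2) is vacuous. In case 2, $\dim E_I\le1$, so either (R1) holds or (R2) is vacuous. For case 3, (R2) excludes only countably many hyperplanes of assessments.

For case 4, suppose (R1) fails. By Kronecker's theorem, some nonzero linear functional on $E_I$ takes integer values on $A_I\mathbb Z^n$. Since $A_I$ is onto (Lemma 1 below), a nonzero integer vector then lies in the span of the differences of the rows in $I$. This span has dimension $|I|-1\le n-1$. For each $I$ and each integer vector, this happens only on a null set of matrices. ■

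Case 2 includes all the games analysed in [1], whether their parameters are rational or irrational.

## 3 Exploiting the FP Algorithm with Unknown Parameters

In Sects. 3.1–3.4 we normalize $B$ by a positive affine map so that its entries lie in $[0,1]$.

### 3.1 The Universal Strategy

A *word* is a finite sequence of human actions. Its *frequency* is its count vector divided by its length. A *tree* of depth $\ell$ is a deterministic strategy for $\ell$ steps. Its *branches* are the words it produces against arbitrary sequences of machine actions. There are at most $n^{(m+1)^\ell}$ trees of depth $\ell$.

Given nonempty words $u=(u_i)_{i\in[m]}$, to *home with $u$ for $N$ steps* means the following. Play action 1 once. Then repeatedly play $u_i$, where $i$ is the machine's most recent action. Stop after $N$ steps in total.

A *program* $\pi$ consists of an integer $K\ge1$, rationals $\beta,\omega>0$, and the following data for each $k\le K$:

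- a family $u^k$ of homing words;
- rational vectors $b_k\ge0$ and $\hat v_k\in\Delta$;
- rationals $d_k>0$, $\hat h_k>0$ and $\hat r_k\le1$.

We require $\sum_k(|b_k|+d_k+(1+\omega)\hat h_k)\le1$. The *promise* of $\pi$ is $c(\pi)=\sum_k\hat h_k\hat r_k$. There are countably many programs.

Let $\ell(T)$ be the largest integer $\ell\ge1$ with $\ell\, n^{(m+1)^\ell}\le\sqrt T$, or 1 if there is none. Then $\ell(T)\to\infty$.

**Algorithm 1. A run of the program $\pi$ with length $T$**

Put $\ell=\ell(T)$. For $k=1,\dots,K$, carry out *phase* $k$:

1. *Travel:* play each action $j$ exactly $\lfloor b_{kj}T\rfloor$ times.
2. Home with $u^k$ for $\lfloor d_kT\rfloor$ steps.
3. List the trees of depth $\ell$ all of whose branches have frequency within $\beta$ of $\hat v_k$.
4. Perform $\lfloor\hat h_kT/\ell\rfloor$ *rounds*. In each round, play the first tree on the list, and delete it if it earns less than $\hat r_k\ell$. Then home with $u^k$ for $\lfloor\omega\ell\rfloor$ steps.

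If a round finds the list empty, the run *fails*. After a failure, or after phase $K$, play action 1 until $T$ steps have been used.

Each tree is deleted at most once per phase. Hence, for large $T$, a run that does not fail earns at least

$$c(\pi)T-2K\sqrt T. \tag{1}$$

**Algorithm 2. The universal strategy**

Fix a sequence $\pi^1,\pi^2,\dots$ in which every program occurs infinitely often. In *stage* $\nu=1,2,\dots$, run $\pi^\nu$ with length $T_\nu=\nu(1+T_1+\dots+T_{\nu-1})$.

**Theorem 1.** *For every regular machine $\theta$, the limit $V(\theta)=\lim_T OPT_T(\theta)/T$ exists, and Algorithm 2 achieves $U_\infty=V(\theta)$. No strategy achieves more, even with complete information.*

The next theorem shows that the result does not depend on using an upper limit. Its strategies may depend on $T$ but not on $\theta$.

**Theorem 2.** *Suppose the human is told the horizon $T$.*

*(a) For every $\varepsilon>0$ there is a deterministic strategy such that, against every regular machine $\theta$, we have $G_T\ge OPT_T(\theta)-\varepsilon T$ for all $T\ge T_0(\theta,\varepsilon)$.*

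*(b) There is one deterministic strategy with regret $o(T)$ against every machine whose matrix is rational and nondegenerate, and against Lebesgue-almost every machine.*

### 3.2 The Game near a Face

Near a face $I$, only the rows in $I$ compete. We model this by a *local game*, given by a linear map $F:\mathbb R^n\to E_I$ and a coset $H$ of the group $\Gamma=F\mathbb Z^n$. In state $\sigma\in H$, the machine plays the least $i\in I$ maximizing $\sigma_i$. Action $j$ then moves the state to $\sigma+Fe_j$. The local game of $(A,\kappa)$ at $I$ has $F=A_I$ and $H=A_I(\kappa+\mathbb Z^n)$.

Write $g(\sigma,w)$ for the total utility of the word $w$ played from $\sigma$, and $|w|$ for its length. The *displacement* of $w$ is the image of its count vector under $F$.

A *wall* is a functional $\varphi(\sigma)=\sigma_i-\sigma_{i'}$ with $i<i'$ in $I$. The machine's action is determined by the signs of the walls, where zero counts as positive. A local game is *regular* if either $\Gamma$ is dense in $E_I$, or no wall with $\varphi(\Gamma)$ dense in $\mathbb R$ vanishes at a point of $H$. These are conditions (R1) and (R2).

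For an integer $\Lambda\ge1$, call $F$ *$\Lambda$-controllable* if $\|Fx\|\le\Lambda|x|$ for all $x$, and every $\sigma\in E_I$ equals $Fx$ for some $x\ge0$ with $|x|\le\Lambda\|\sigma\|$.

**Lemma 1.** *Let $A$ be nondegenerate and let $I=BR_A(y)$ be a face.*

*(a) The map $A_I$ is onto, and $I=BR_A(y')$ for some strictly positive $y'$. Each $i\in I$ is the unique best response at points of $\mathbb R^n_+$ arbitrarily close to $y$.*

*(b) There are $\Lambda$ and a neighbourhood of $A$ in which every $A'$ is nondegenerate, has $I$ as a face, and has $A'_I$ $\Lambda$-controllable.*

*(c) Suppose $\tilde A$ is nondegenerate and $BR_{\tilde A}\subseteq BR_A$ everywhere. Then $BR_{\tilde A}=BR_A$, and $\tilde A_I=\lambda A_I$ for some $\lambda>0$.*

*Proof.* (a) We use the standard polytope argument [18]. Add a constant to make $A$ positive, and scale $y$ so that $\max_i(Ay)_i=1$. By nondegeneracy, at most $n$ constraints are tight at any point of the polytope $\{x\ge0:Ax\le\mathbf 1\}$. So the constraints tight at a vertex are linearly independent. The constraints tight at $y$ are all tight at some vertex, and are therefore independent too.

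Hence the rows in $I$, restricted to $J=\operatorname{supp}y$, are independent, and $A_I$ maps $\mathbb R^J$ onto $E_I$. Perturbing $y$ within $\mathbb R^J$ can thus make any $i\in I$ the unique best response. For $y'$, take $y+s(\mathbf 1+x)$, where $x\in\mathbb R^J$, $A_Ix=-A_I\mathbf 1$, and $s>0$ is small.

(b) Under limits of matrices and mixed actions, best-response sets can only grow and supports can only shrink. So degeneracy is a closed condition. For $A'$ near $A$, the map $A'_I$ has a uniformly bounded right inverse, and hence a kernel vector $y''$ near $y'$. Then $BR_{A'}(y'')=I$. To represent $\sigma$, apply the right inverse and add a bounded multiple of $\|\sigma\|y''$ to make the result nonnegative.

(c) The two correspondences agree wherever $BR_A$ is a singleton. By (a) and the closedness of best-response regions, they agree everywhere. Comparing them near $y'$ and using homogeneity, we see that $A_Ix$ and $\tilde A_Ix$ have the same set of maximal coordinates for every $x\in\mathbb R^n$.

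In particular, the two surjections have the same kernel. So $\tilde A_I=SA_I$ for a linear automorphism $S$ of $E_I$ that preserves sets of maximal coordinates. The case $|I|=1$ is trivial. Otherwise, the vectors with maximal set $I\setminus\{i\}$ are the positive multiples of $-e_i$, so $Se_i=\lambda_ie_i$ with $\lambda_i>0$. Since $\sum_ie_i=0$ is the only relation among the $e_i$ in $E_I$, all the $\lambda_i$ are equal. ■

The next lemma says that any move can be approximately undone.

**Lemma 2.** *Let $F$ be $\Lambda$-controllable and $\eta>0$. There is $N$ such that every $\gamma\in\Gamma$ is at distance less than $\eta$ from the displacement of a word of length at most $\Lambda\|\gamma\|+N$.*

*Proof.* Choose $x\ge0$ with $Fx=-F\mathbf 1$. Then $p=\mathbf 1+x$ is strictly positive and $Fp=0$. By Dirichlet's approximation theorem, arbitrarily large multiples of $p$ lie arbitrarily close to integer vectors $P$. If $\gamma=Fz$ with $z\in\mathbb Z^n$, then for such a $P$ we have $z+P\ge0$, and $F(z+P)$ is as close to $\gamma$ as we wish.

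So every element of $\Gamma$ can be approximated by words. By total boundedness, finitely many words approximate all elements of norm at most $\Lambda n$ to within $\eta$. Let $N$ bound their lengths. For general $\gamma$, write $\gamma=Fx$ with $x\ge0$ and $|x|\le\Lambda\|\gamma\|$. Play the counts $\lfloor x\rfloor$, and then approximate the remainder $\gamma-F\lfloor x\rfloor\in\Gamma$, whose norm is at most $\Lambda n$. ■

Homing brings the state into a bounded set without exact knowledge of the matrix.

**Lemma 3.** *Let $I$ be a face of a nondegenerate $A$. There are homing words $u$, constants $C,D$, and a neighbourhood of $A$ with the following property. For $A'$ in this neighbourhood and any local game with map $A'_I$, homing from $\sigma$ for at least $C(\|\sigma\|+1)$ steps ends in a state of norm at most $D$.*

*Proof.* Identify $E_I$ with the vectors of sum zero, with Euclidean norm $|\cdot|_2$. If $\sigma_i$ is a maximal coordinate, then $\sigma_i\ge|\sigma|_2/m^2$.

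For $i\in I$, take a nonnegative solution of $A_Ix=-Re_i$ and round it to a positive integer vector. This gives a word $u_i$ with displacement $-Re_i+O(1)$, where the error is bounded independently of $R$. The words $u_i$ with $i\notin I$ are arbitrary. Fix $R$ large and then take $A'$ near $A$. The displacement $\gamma_i$ of $u_i$ under $A'_I$ then satisfies $\langle\sigma,\gamma_i\rangle\le-|\sigma|_2$ whenever $\sigma_i$ is maximal.

The machine's most recent action $i$ was chosen at a state within bounded distance of the current state $\sigma$. Hence

$$|\sigma+\gamma_i|_2^2\le|\sigma|_2^2-2|\sigma|_2+c$$

for a constant $c\ge1$. While $|\sigma|_2\ge c$, each word therefore reduces the norm by at least $1/2$. The words have bounded length, so once the norm falls below $c$ it stays bounded. ■

We now come to the main lemma. A word may spend most of its time arbitrarily close to ties, where a tiny error changes the machine's responses. The lemma removes this sensitivity.

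**Lemma 4.** *Consider a regular local game with a $\Lambda$-controllable map, and let $\varepsilon>0$. There are $\eta>0$ and $\ell_0$ with the following property. For every $\sigma\in H$ and every word $w$ of length $\ell\ge\ell_0$, one can insert at most $\varepsilon\ell$ letters into $w$ to obtain a word $w'$ such that*

$$g(\sigma',w')\ge g(\sigma,w)-\varepsilon\ell\qquad\text{for all }\sigma'\in H\text{ with }\|\sigma'-\sigma\|<\eta .$$

*Proof.* View a set $\Phi$ of walls as a linear map $E_I\to\mathbb R^\Phi$, with the maximum norm on the target. Every closed subgroup of a Euclidean space is the direct sum of a linear subspace and a discrete subgroup of a complementary subspace. Let $L_\Phi$ be this linear subspace for the closure of $\Phi(\Gamma)$. Fix $\rho_0\in(0,1)$ such that, for all $\Phi$,

$$\gamma\in\Gamma,\quad \|\Phi(\gamma)\|_\infty<\rho_0\quad\Longrightarrow\quad\Phi(\gamma)\in L_\Phi. \tag{2}$$

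Steps 1–3 work with a given $\rho\in(0,\rho_0)$ and produce a smaller number $\rho'$. Step 4 chooses $\rho$.

**Step 1: A finite set of shifts.** Consider triples $(\Phi,\Psi,s)$ with $\Psi\subseteq\Phi$ and $s\in\{\pm1\}^\Psi$. Call a triple *feasible* if some $d\in L_\Phi$ has $s_\varphi d_\varphi>0$ for all $\varphi\in\Psi$. Small multiples of $d$ lie in the closure of $\Phi(\Gamma)$. So for each feasible triple we can fix a *shift* $\gamma\in\Gamma$ with

$$\|\Phi(\gamma)\|_\infty<\rho/2,\qquad s_\varphi\varphi(\gamma)>0\quad(\varphi\in\Psi).$$

There are finitely many shifts. Choose, in this order:

- $\eta\in(0,\rho/4)$ such that all the numbers $s_\varphi\varphi(\gamma)$ above exceed $4\eta$;
- $D$ such that $D\ge\|\gamma\|+1$ for every shift;
- $N\ge1$ such that every element of $\Gamma$ of norm at most $2D$ is approximated to within $\eta$ by a word of length at most $N$ (Lemma 2);
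- $M=\lceil2N/\varepsilon\rceil$.

**Step 2: A shift for each block.** Let $\rho'\in(0,\eta)$. Let $\sigma_t$ be the state at which letter $t$ of $w$ is played, starting from $\sigma$. Cut $w$ into blocks of $M$ letters, the last possibly shorter. For a given block, define two sets of walls:

- $\Phi$ consists of the walls with $|\varphi(\sigma_t)|\le D$ at some time in the block;
- $\Psi$ consists of those $\varphi\in\Phi$ whose coordinate is not identically zero on $L_\Phi$ and which have $|\varphi(\sigma_t)|\le\rho'$ at some time in the block.

We claim that the following two statements hold if $\rho'$ is small enough, independently of $\sigma$ and $w$.

(i) For each $\varphi\in\Psi$, all values $\varphi(\sigma_t)$ in the block of modulus at most $\rho'$ equal a single number $\xi_\varphi$.

(ii) The triple $(\Phi,\Psi,s)$ is feasible, where $s_\varphi$ is the sign of $\xi_\varphi$.

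Differences of values of a wall within a block belong to the finite set

$$Z=\{\varphi(Fz):\ \varphi\text{ a wall},\ z\in\mathbb Z^n,\ |z|\le M\}.$$

So (i) holds once $2\rho'$ is below the modulus of every nonzero element of $Z$.

For (ii), let $\tau$ be the first state of the block. The vector $\Phi(\tau)$ lies in $\Phi(H)$ and has norm at most $D+\Lambda M$. It therefore lies in one of finitely many translates of $L_\Phi$. Also $\xi_\varphi-\varphi(\tau)\in Z$. Hence $\xi=(\xi_\varphi)_{\varphi\in\Psi}$ lies in one of finitely many translates of the projection $P$ of $L_\Phi$ to $\mathbb R^\Psi$.

For given $\Phi$ and $\Psi$, this family of translates depends on neither the block nor $\rho'$. Take $\rho'$ smaller than the distance from $0$ to each translate not containing $0$, for all $\Phi$ and $\Psi$. Since $\|\xi\|_\infty\le\rho'$, we get $\xi\in P$. Thus some $d\in L_\Phi$ agrees with $\xi$ on $\Psi$.

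Every $\varphi\in\Psi$ has $\varphi(\Gamma)$ dense in $\mathbb R$, because its coordinate is nonzero on $L_\Phi$. Under (R2), it follows that every $\xi_\varphi$ is nonzero, so $d$ proves feasibility. Under (R1), we have $L_\Phi=\Phi(E_I)$. This space contains the image of the vector $(-i)_{i\in I}$, on which every wall is positive. Adding a small positive multiple of that image to $d$ proves feasibility.

**Step 3: The new word.** Before each block, insert a word that brings the total displacement of all inserted letters to within $\eta$ of the shift $\gamma$ of that block. The required move lies in $\Gamma$ and has norm at most $2D$, so $N$ letters suffice. For $\ell\ge M$, at most $2N\ell/M\le\varepsilon\ell$ letters are inserted.

Play the new word from $\sigma'\in H$ with $\|\sigma'-\sigma\|<\eta$. The original letter $t$ is then played at $\sigma_t+\gamma+e$, where $e\in\Gamma$ and $\|e\|<2\eta$. In particular, $\|\Phi(\gamma+e)\|_\infty<\rho$.

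Call $t$ *bad* if $|\varphi(\sigma_t)|\in(\rho',\rho]$ for some wall. If $t$ is not bad, every wall keeps its sign, as the following cases show.

- If $\varphi\notin\Phi$, then $|\varphi(\sigma_t)|>D>\|\gamma+e\|$.
- If $\varphi\in\Phi$ and $|\varphi(\sigma_t)|>\rho$, then $|\varphi(\gamma+e)|<\rho$.
- If $\varphi\in\Psi$ and $|\varphi(\sigma_t)|\le\rho'$, then $s_\varphi\varphi(\sigma_t+\gamma+e)>4\eta-2\eta-\rho'>0$.
- If $\varphi\in\Phi\setminus\Psi$ and $|\varphi(\sigma_t)|\le\rho'$, then its coordinate vanishes on $L_\Phi$. So $\varphi(\gamma+e)=0$ by (2).

The machine therefore responds as before at all times that are not bad. Since utilities lie in $[0,1]$, the loss is at most the number of bad times.

**Step 4: Choice of scale.** Put $\rho_1=\rho_0/2$ and $\rho_{k+1}=\rho_k'$. The intervals $(\rho_{k+1},\rho_k]$ are disjoint, and there are at most $m^2\ell$ pairs $(t,\varphi)$. So for some $k\le\lceil m^2/\varepsilon\rceil$, the choice $\rho=\rho_k$ gives at most $\varepsilon\ell$ bad times. Use that choice to construct $w'$. The constants of the lemma are the least $\eta$ and the largest $M$ over these finitely many $k$. ■

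For $v\in\Delta$ and $r\in[0,1]$, call $(v,r)$ *$\delta$-attainable* in a local game if there are states $\sigma_\nu\in H$ and words $w_\nu$ such that

- $|w_\nu|\to\infty$ and $\|\sigma_\nu\|/|w_\nu|\to0$;
- each $w_\nu$ has frequency within $\delta$ of $v$;
- $g(\sigma_\nu,w_\nu)\ge(r-\delta)|w_\nu|$.

The next lemma shows that what is attainable from favourable known states is nearly attainable from an unknown bounded state.

**Lemma 5.** *Consider a regular local game with a $\Lambda$-controllable map $F$, and put $C_0=12\Lambda^2$. Suppose $(v,r)$ is $\delta$-attainable and $\|Fv\|\le\delta$. Then for every $D$ and all large $\ell$ there is a tree of depth $\ell$ such that*

- *every branch has frequency within $C_0\delta$ of $v$;*
- *the tree earns at least $(r-C_0\delta)\ell$ from every state in $H$ of norm at most $D$.*

*Proof.* Take $\eta$ from Lemma 4 with $\varepsilon=\delta$. Enlarge $D$ if necessary so that $H$ has a point of norm at most $D$. Choose such points $\tau_1,\dots,\tau_Q$ so that every point of $H$ of norm at most $D$ is at distance less than $\eta/2$ from one of them.

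Take a pair $(\sigma,w)$ witnessing attainability, with $\ell_1=|w|$ large, and let $w'$ be given by Lemma 4. The displacement of $w'$ has norm at most $3\Lambda\delta\ell_1$.

Start with $q=1$ and repeat the following cycle.

1. Use Lemma 2 to bring the total displacement since the start to within $\eta/2$ of $\sigma-\tau_q$.
2. Play $w'$.
3. If $w'$ earned less than $(r-2\delta)\ell_1$ and $q<Q$, increase $q$ by one.

The move required in item 1 has norm at most $\|\sigma\|+D$ in the first cycle and at most $3\Lambda\delta\ell_1+2D+\eta$ afterwards. For large $\ell_1$ it takes at most $4\Lambda^2\delta\ell_1$ steps. Whatever the machine does, a cycle thus consists of the letters of $w$ and at most $5\Lambda^2\delta\ell_1$ further letters. Its frequency is within $11\Lambda^2\delta$ of $v$.

Suppose the initial state is within $\eta/2$ of $\tau_{q^*}$. When $q=q^*$, the word $w'$ starts within $\eta$ of $\sigma$ and earns at least $(r-2\delta)\ell_1$. So $q$ never passes $q^*$, and fewer than $Q$ cycles miss this threshold. All other cycles have average utility at least $r-7\Lambda^2\delta$. Truncating at a large depth $\ell$ gives the tree. ■

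The tree in Lemma 5 depends on the exact parameters. We need only its existence, since Algorithm 1 searches all trees of the right frequency.

### 3.3 Optimality over the Infinite Horizon

A *plan* for $\theta=(A,\kappa)$ is a finite list $(I_k,x_k,v_k,h_k,r_k)_{k\le K}$, with $x_k\in\mathbb R^n_+\setminus\{0\}$, $v_k\in\Delta$, $h_k>0$ and $r_k\in[0,1]$, satisfying three conditions.

- **(P1)** $x_k+h_kv_k\le x_{k+1}$ coordinatewise for $k<K$, and $|x_K+h_Kv_K|<1$.
- **(P2)** $BR_A(x_k+sv_k)=I_k$ for $0\le s\le h_k$.
- **(P3)** For every $\delta>0$, $(v_k,r_k)$ is $\delta$-attainable in the local game of $\theta$ at $I_k$.

The *value* of the plan is $\sum_kh_kr_k$. We call $\{x_k+sv_k:0\le s\le h_k\}$ its $k$th *segment*. By (P2), $A_{I_k}x_k=A_{I_k}v_k=0$.

**Lemma 6.** *Let $\bar V=\limsup_TOPT_T(\theta)/T$. For every $\varepsilon\in(0,1)$ there is a plan of value at least $\bar V-3\varepsilon$.*

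*Proof.* Take optimal sequences for horizons $T$ along which $OPT_T/T\to\bar V$. Pass to a subsequence along which $X_{\lfloor tT\rfloor}/T$ and $G_{\lfloor tT\rfloor}/T$ converge uniformly on $[0,1]$. The limits $x(t)$ and $\bar g(t)$ are nondecreasing and 1-Lipschitz, with $|x(t)|=t$ and $\bar g(1)=\bar V$.

For almost every $t\in(0,1)$, the derivatives $v=x'(t)\in\Delta$ and $r=\bar g'(t)\in[0,1]$ exist, and $t$ is not isolated in the set $\{t':BR_A(x(t'))=I\}$, where $I=BR_A(x(t))$. Fix such a $t$. Since $A_Ix(\cdot)$ vanishes on that set, $A_Iv=0$.

For small $h$ we have $BR_A(x(t'))\subseteq I$ throughout $[t,t+h]$. So for large $T$ the machine follows the local game at $I$ between times $tT$ and $(t+h)T$. The local state at the start of this period has norm $o(T)$, because $A_Ix(t)=0$. The frequency and average utility over the period tend to the difference quotients of $x$ and $\bar g$. Taking $h$ small shows that $(v,r)$ is $\delta$-attainable for every $\delta>0$.

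For all sufficiently small $h$ we also have $BR_A(x(t)+sv)=I$ for $0\le s\le h$, and

$$(1-\varepsilon)hv\le x(t+h)-x(t),\qquad \bar g(t+h)-\bar g(t)\le(r+\varepsilon)h .$$

In coordinates where $v$ is zero, the first inequality follows from monotonicity.

These intervals $[t,t+h]\subset(0,1)$ form a Vitali cover of a set of full measure. By Vitali's covering theorem, finitely many disjoint ones have total length at least $1-\varepsilon$. Order them from left to right, and assign $(I,x(t),v,(1-\varepsilon)h,r)$ to each. This is a plan. The increments of $\bar g$ over the intervals sum to at least $\bar V-\varepsilon$, so the value is at least $\bar V-3\varepsilon$. ■

We next turn a plan into a program. Theorem 1 needs only part (a) below, with $\tilde\theta=\theta$. The general statement is used for Theorem 2.

**Lemma 7.** *Fix a plan for $\theta=(A,\kappa)$ with $A$ nondegenerate. There are an integer $C_0$ and, for all small rational $\delta>0$, programs $\pi_\delta$ whose promises tend to the value of the plan as $\delta\to0$ and which have the following property.*

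*Let $\tilde\theta=(\tilde A,\tilde\kappa)$ be a regular machine with $BR_{\tilde A}=BR_{A'}$ for some $A'$ whose entries are within $\delta/2$ of those of $A$. Consider runs of $\pi_\delta$ against $\tilde\theta$ that have length $T$ and start after at most $\delta T$ earlier steps.*

*(a) If each $(v_k,r_k)$ is $\delta$-attainable in the local game of $\tilde\theta$ at $I_k$, then for all large $T$ none of these runs fails.*

*(b) If for arbitrarily large $T$ one of these runs does not fail, then each $(v_k,r_k)$ is $3C_0\delta$-attainable in that local game.*

*Proof.* **Step 1: The program.** Choose a neighbourhood of $A$ in which Lemmas 1(b) and 3 hold for all $I_k$, with common constants $\Lambda,C,D$. Shrink it and choose $\rho>0$ so that $BR_{A'}(y)\subseteq I_k$ for all $A'$ in it and all $y\ge0$ at distance at most $\rho$ from segment $k$. Put $C_0=12\Lambda^2$.

Take the homing words from Lemma 3 and put $\beta=2C_0\delta$. Choose rational data such that

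- $b_k\ge0$ is within $\delta$ of $x_k-x_{k-1}-h_{k-1}v_{k-1}$, or of $x_1$ if $k=1$;
- $\hat h_k>0$ is within $\delta$ of $h_k$;
- $\hat v_k$ is within $C_0\delta$ of $v_k$;
- $\hat r_k\in[r_k-2C_0\delta,\ r_k-C_0\delta]$.

The numbers $\omega,d_1,\dots,d_K$ will be fixed integer multiples of $\delta$, chosen in this order in Step 3. By (P1), these data form a program for small $\delta$. Its promise tends to the value of the plan.

**Step 2: The counts follow the plan.** Below, constants in $O(\cdot)$ depend only on $A$ and the plan, and $o(\cdot)$ refers to $T\to\infty$, uniformly over the runs considered. Every listed tree has frequency within $3C_0\delta$ of $v_k$ on every branch. So, as long as the run has not failed, the total count vector $X$ at the end of the travel in phase $k$ satisfies

$$|X/T-x_k|=O(\delta+\omega+d_1+\dots+d_{k-1})+o(1). \tag{3}$$

During the rest of phase $k$, the distance from $X/T$ to segment $k$ is $O(\delta+\omega+d_1+\dots+d_k)+o(1)$. This is below $\rho$ for small $\delta$ and large $T$. These estimates hold whatever the machine plays.

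On the compact $\rho$-neighbourhood of segment $k$ in $\mathbb R^n_+$ we have $BR_{\tilde A}\subseteq I_k$. So the other rows of $\tilde A$ trail the best row by a fixed positive margin there. For large $T$, the machine therefore follows its local game at $I_k$ throughout phase $k$ after the travel.

By Lemma 1(c), $\tilde A_{I_k}$ is a positive multiple of $A'_{I_k}$. Rescaling a local game affects neither play, nor regularity, nor attainability. We may thus take its map to be $F=A'_{I_k}$ and its state to be $F(\tilde\kappa+X)$. This map is $\Lambda$-controllable, and $\|Fx_k\|\le\delta$ and $\|Fv_k\|\le\delta$.

**Step 3: Every round starts in a bounded state.** A listed tree moves the state by at most $(1+3\Lambda C_0)\delta\ell$. Take $\omega$ to be a large enough multiple of $\delta$. By Lemma 3, for large $\ell$, a round that starts at norm at most $D$ also ends at norm at most $D$.

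By (3), the state at the end of the travel in phase $k$ has norm $O(\delta+\omega+d_1+\dots+d_{k-1})T+o(T)$. Choose $d_1,\dots,d_K$ successively as large enough multiples of $\delta$. Lemma 3 then shows that the first round of each phase starts at norm at most $D$. Hence every round does.

**Step 4: Conclusion.** Under the assumption of (a), Lemma 5 supplies, for large $T$, a tree that is on the list of phase $k$ and earns at least $\hat r_k\ell$ from every state of norm at most $D$. This tree is never deleted, so the run does not fail.

For (b), note that for large $T$ each phase has more rounds than there are trees. In a run that does not fail, some round of phase $k$ therefore deletes no tree. The word played by the tree in that round has length $\ell(T)$ and starts at norm at most $D$. Its frequency is within $3C_0\delta$ of $v_k$, and it earns at least $(r_k-2C_0\delta)\ell(T)$. Since $\ell(T)\to\infty$, this proves (b). ■

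*Proof of Theorem 1.* Let $\varepsilon>0$. By Lemmas 6 and 7, there is a program $\pi_\delta$ with $c(\pi_\delta)\ge\bar V-\varepsilon$. By (P3) and Lemma 7(a), its runs against $\theta$ do not fail when $T$ is large and at most $\delta T$ steps precede them.

Starting such a run at time $0$ and using (1) gives $\liminf_TOPT_T/T\ge\bar V-\varepsilon$. So the limit $V=\bar V$ exists.

Algorithm 2 runs $\pi_\delta$ in infinitely many stages $\nu$, and fewer than $T_\nu/\nu$ steps precede stage $\nu$. By (1), the average utility at the end of these stages is at least $V-\varepsilon-o(1)$. Hence $U_\infty\ge V$. Finally, every strategy has $G_T\le OPT_T$, and so $U_\infty\le V$. ■

**Remark 1.** The proof also shows that, for a regular machine, $V(\theta)$ is the supremum of the values of its plans.

### 3.4 Identification for a Given Horizon

With a fixed horizon, the human must select a good program in advance. We use the beginning of Algorithm 2 as the identification experiment.

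*Proof of Theorem 2.* The *record* of a machine is the infinite history of its play against Algorithm 2. Steps 1–3 prove (a) for a fixed $\varepsilon>0$.

**Step 1: Hypotheses.** A *hypothesis* is a tuple $(\pi,\pi',\mathcal A,N)$. Here $\pi$ and $\pi'$ are programs, $\mathcal A$ is a compact box of matrices with rational endpoints, and $N$ is a positive integer. A record *satisfies* the hypothesis if the following three conditions hold.

- **(H1)** Some $A'\in\mathcal A$ has $(A'X_t)_{i_t}\ge\max_i(A'X_t)_i-N$ for all $t$.
- **(H2)** No run of $\pi$ in a stage $\nu\ge N$ fails.
- **(H3)** $G_t\le(c(\pi')+\varepsilon/2)t$ for all $t\ge N$.

If a record does not satisfy a hypothesis, a finite initial part of the record already refutes it. For (H1), this follows from the compactness of $\mathcal A$.

Call a hypothesis *sound* if the following is true for every regular machine whose record satisfies it: for all large $T$, no run of $\pi'$ of length $T$ that starts after at most $2\sqrt T$ steps fails. Soundness does not depend on the actual opponent. Fix an enumeration of the sound hypotheses.

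**Step 2: The record of every regular machine satisfies a sound hypothesis.** Given a regular $\theta=(A,\kappa)$, choose a plan and a small rational $\delta$ such that $c(\pi_{3C_0\delta})>V(\theta)-\varepsilon/2$. Put $\pi=\pi_\delta$ and $\pi'=\pi_{3C_0\delta}$. Let $\mathcal A$ be a rational box containing $A$ whose members are nondegenerate and entrywise within $\delta/2$ of $A$.

For large $N$, the record of $\theta$ satisfies this hypothesis. Indeed, (H1) holds with $A'=A$, (H2) follows from Lemma 7(a), and (H3) follows from $G_t\le OPT_t=Vt+o(t)$.

To prove soundness, let the record of a regular $\tilde\theta=(\tilde A,\tilde\kappa)$ satisfy the hypothesis, and take $A'$ from (H1). The first travel vectors $b_1$ of programs point in all nonnegative rational directions. So every $y\in\Delta$ is a limit point of the sequence $X_t/t$.

If $BR_{\tilde A}(y)=\{i\}$, the machine plays $i$ at all large times at which $X_t/t$ is close to $y$. Then (H1) gives $i\in BR_{A'}(y)$. By Lemma 1(a) and closedness, $BR_{\tilde A}\subseteq BR_{A'}$ everywhere. Lemma 1(c) gives equality.

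Now (H2) and Lemma 7(b) show that each $(v_k,r_k)$ is $3C_0\delta$-attainable for $\tilde\theta$. Lemma 7(a), applied with $3C_0\delta$ in place of $\delta$, proves soundness.

**Step 3: The strategy.** Follow Algorithm 2 for $\lfloor\sqrt T\rfloor$ steps. Select the first sound hypothesis not yet refuted, and run its program $\pi'$ for the remaining steps. If there is no such hypothesis, play action 1.

Against a regular machine, the selection for all large $T$ is the first sound hypothesis satisfied by its record. By (H3) and Theorem 1, this hypothesis has $c(\pi')\ge V-\varepsilon/2$. By soundness and (1),

$$G_T\ge(V-\varepsilon/2)T-O(\sqrt T)\ge OPT_T-\varepsilon T$$

for all large $T$. This proves (a).

**Step 4: Sublinear regret.** Suppose $A$ is rational with common denominator $q$. The machine's behaviour depends on $\kappa$ only through the integers $\lfloor q(A_i-A_{i'})\kappa\rfloor$ for $i<i'$. So nondegenerate rational matrices give only countably many behaviours.

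Let $\mu$ be a probability measure on machines consisting of an atom at one such machine for each behaviour, together with a part equivalent to Lebesgue measure. By Proposition 1, $\mu$-almost every machine is regular.

Let $S_k$ be the strategy of part (a) for $\varepsilon=1/k$. Its regret at a given horizon is a Borel function of $\theta$, since it is determined by finitely many sign conditions. Choose increasing integers $N_k$ such that, outside a set of machines of $\mu$-measure at most $2^{-k}$, the regret of $S_k$ is at most $T/k$ for every $T\ge N_k$.

Use $S_k$ when $N_k\le T<N_{k+1}$. By the Borel–Cantelli lemma, the regret is $o(T)$ for $\mu$-almost every machine, and in particular at every atom. This proves (b). ■

**Remark 2.** Nondegeneracy cannot simply be dropped from Theorems 1 and 2. Let $\kappa=0$ and $A_1=(0,0)$, and let $A_2$ be either $(1,0)$ or $(0,1)$. Give the human utility 1 when the machine plays 1, and utility 0 otherwise. An informed human earns 1 forever. For an uninformed human, either first move makes one of the two machines play 2 forever.

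### 3.5 A Game Protected by an Irrational Parameter

We now show that the arithmetic part of regularity cannot be dropped either, even if the human knows $A$. For $a\in(0,1/3)$, consider the following bimatrix. The machine chooses the row, and its utility is listed first.

| | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| **1** | $-1,\ -2$ | $4,\ -25$ | $-3,\ -25$ | $2a,\ -25$ | $3a,\ -25$ |
| **2** | $3,\ -25$ | $-4,\ 4$ | $1,\ -25$ | $-2a,\ -25$ | $-3a,\ -25$ |
| **3** | $0,\ -25$ | $0,\ -25$ | $0,\ -1$ | $0,\ -25$ | $0,\ -25$ |

For $p\in\{2,3\}$, let $\kappa^{(p)}=(0,\ (2-pa)/4,\ 1,\ 0,\ 0)$.

**Theorem 3.** *The machine's matrix above is nondegenerate, and $OPT_T\ge T/3-27$ for both assessments $\kappa^{(2)}$ and $\kappa^{(3)}$.*

*(a) If $a$ is rational, a human who knows $T$ can guarantee regret $o(T)$ against every initial assessment.*

*(b) If $a$ is irrational, consider any human strategy, possibly randomized and depending on $a$ and $T$. Against one of the two assessments, with probability at least $1/2$ it has $G_t\le17$ at all times $t$. Its expected regret against that assessment is at least $T/6-22$.*

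*Proof.* Write $A(\kappa+X_t)=(x,y,0)$. The machine plays

$$1\ \text{ if } x\ge y,\ x\ge0;\qquad 2\ \text{ if } y>x,\ y\ge0;\qquad 3\ \text{ if } x<0,\ y<0 .$$

The five human actions move $(x,y)$ by $(-1,3)$, $(4,-4)$, $(-3,1)$, $(2a,-2a)$ and $(3a,-3a)$. Each column has a unique best response. No two moves point in opposite directions, so no mixture of two columns ties all three rows. Thus $A$ is nondegenerate, and (a) follows from Theorem 2(b).

Under $\kappa^{(p)}$, the initial state is $(-1-pa,\,-1+pa)$. The sum $x+y$ is always an even integer.

**Step 1: The informed human.** Play action 4 once if $p=2$, or action 5 once if $p=3$. This leads to $(-1,-1)$. From then on, choose the column with the same index as the machine's row. The state follows the cycle

$$(-1,-1)\to(-4,0)\to(0,-4)\to(-1,-1),$$

with utilities $-1,4,-2$. Hence $OPT_T\ge T/3-27$.

**Step 2: If $x$ is never an integer, then $G_t\le17$ for all $t$.** Say that a step has *type* $i$ if its outcome is $(i,i)$, and call every other step a *mismatch*. Put $f=(y-x^+)^+$, where $z^+=\max(z,0)$. Define the *gain* over a period to be the human's utility plus the increase in $f$.

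Consider a stretch with no mismatch. After a step of type 3 we have $x<0$ and $x+y\le-4$. These inequalities persist for the rest of the stretch. They exclude type 1, and type 3 preserves them. Type 2 requires $y\ge0$ and hence $x\le-4$. Since $x$ is not an integer, $x<-4$, so $x$ is still negative after the step.

The stretch therefore splits into three consecutive parts, any of which may be empty.

1. *Initial steps of type 2.* The quantity $y-x^+$ is nonnegative before each step and falls by at least 4 in it. So $k$ such steps earn $4k$ and reduce $f$ by at least $4(k-1)$. The gain is at most 4.
2. *Steps of types 1 and 2, beginning with type 1.* Put $z=y-x$, with initial value $z_0\le0$. Type 1 adds 4 to a nonpositive $z$, and type 2 subtracts 8 from a positive $z$. So $z$ stays in $[\min(z_0,-8),4]$. The utility is half the decrease in $z$, hence at most 4. At the end, $f\le z^+\le4$. The gain is at most 8.
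3. *Steps of types 2 and 3, beginning with type 3.* Here $y$ starts at some $y_0<0$. Type 3 adds 1 to a negative $y$, and type 2 subtracts 4 from a nonnegative $y$. So $y$ stays in $[\min(y_0,-4),1]$. The utility is the decrease in $y$, hence at most 4. At the end, $f\le y^+\le1$. The gain is at most 5.

Each stretch thus gains at most 17. A mismatch earns $-25$ and increases $f$ by at most 8, so it gains at most $-17$. The number of maximal stretches exceeds the number of mismatches by at most one. Since $f$ starts at 0 and is nonnegative, $G_t\le17$.

**Step 3: The first use of action 4 or 5 is irreversible.** Let $a$ be irrational, and let $N_4,N_5$ count the uses of actions 4 and 5. Then

$$x\equiv(2N_4+3N_5-p)a\pmod1 .$$

So $x$ is an integer only if $2N_4+3N_5=p$. For $p=2$, this can happen only if the first action used from $\{4,5\}$ is 4. For $p=3$, it can happen only if that action is 5.

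Before this first use, a given sequence of human actions produces the same $\lfloor x\rfloor$ and the same $x+y$ under both assessments, and $x$ is not an integer. The machine's action depends only on how $x$ compares with the integers $0$, $x+y$ and $(x+y)/2$. So the two machines are indistinguishable until the choice has been made.

The disjoint events "4 is used first" and "5 is used first" therefore have probabilities that do not depend on $p$. One of them has probability at most $1/2$. For the corresponding $p$, Step 2 applies with probability at least $1/2$. Regret is always nonnegative, so its expectation is at least $\frac12(T/3-44)$. ■

**Remark 3.** Keep only the first three columns. The result is a nondegenerate 3×3 game with integer payoffs. Steps 1 and 2 show that $V\ge1/3$ for $\kappa=(0,1/2,1)$, while $V\le0$ for $\kappa=(0,1/2-s,1)$ with $0<s<1/4$. So the optimal long-run utility can depend discontinuously on the initial assessment, although the assessment has vanishing weight in the machine's beliefs.

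## 4 Conclusions and Future Work

Against a regular FP machine, ignorance of the payoffs and the initial assessment costs the human nothing in upper-limit average utility. At a known large horizon it costs an arbitrarily small amount per round. This covers all nondegenerate rational games, all nondegenerate games in which one player has two actions, and almost all machines. Irrational payoffs can protect an irregular machine. In Theorem 3, the human must make an irreversible choice before any observation distinguishes the two possible assessments.

Our results are asymptotic. Algorithm 2 is an exhaustive search, the list of sound hypotheses in Theorem 2 is not given effectively, and we have no bound on $T_0(\theta,\varepsilon)$. It remains to find rates under quantitative assumptions, to decide whether one strategy has regret $o(T)$ against all regular machines, and to characterize the degenerate games in which the optimum can be learned.
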